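# The Minimal Penalty for Selecting the Resolution Level in Wavelet Functional Coefficient Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note asks how small a penalty can be used to select the resolution level of a wavelet estimator in functional coefficient regression. The data are stationary and strongly mixing with polynomial exponent $a$. Given all covariates, the errors are centered with a nonrandom, well-conditioned covariance matrix, and no higher error moment is assumed. Consider criteria $\log \mathrm{RMS}+\lambda_{nJ}p_J/n$ over the levels $2^J\lesssim n^r$, where $a>(2+r)/(1-r)$, with divergent weights that are nondecreasing in $J$ and a penalty that tends to zero. Such a criterion is consistent for all these processes if and only if $\sum 1/\lambda_{nJ}$, taken over the levels with $2^J\le n^{1/(1+a)}$, stays bounded. The same condition characterizes an oracle bound in probability. Thus the $\log n$ of BIC is the smallest possible order for a weight common to all levels. For AIC, with a correct autoregressive error model and $1/(1+a)\le r<1/2$, the worst-case excess over the oracle rate has exact order $n^{-a/(1+a)}$. This excess disappears under a conditional $L^2\log L$ moment, but not under any smaller power of the logarithm.

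**Keywords:** Functional coefficients, resolution level, minimal penalty, strong mixing.

## 1 Introduction

We consider the functional coefficient regression model

$$Y_t=f(U_t)^\top X_t+\epsilon_t,\qquad t=1,\dots,n, \tag{1}$$

where $U_t\in[0,1]$, $X_t\in\mathbb R^d$ and $f\in L_2([0,1];\mathbb R^d)$. Montoril, Morettin and Chiann, adapting the spline method of Huang and Shen (2004), expand $f$ in father wavelets. At a nonrandom resolution level $J$ they give the rate $2^J/n+\rho_J^2$, where $\rho_J$ is the approximation error. Apart from stationarity and mixing, they restrict only the covariance matrix of the errors. In practice they choose $J$ by AIC, AICc or BIC, and their simulations favor BIC. We determine how much of their rate survives this choice.

Earlier results ask more of the errors. Baraud et al. (2001) treat penalized least squares under $\beta$-mixing, with moments of order higher than two. Mendes (2026) proves consistent order selection with martingale difference errors. The closest work is Caron Parte et al. (2026): for conditionally Gaussian errors with bounded covariance eigenvalues, a penalty proportional to the dimension suffices. In classical order estimation, even strong consistency needs only a weight of order $\log\log n$ (Hannan and Quinn, 1979).

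Under second-order assumptions the answer is different. Every weight $o(\log n)$ overfits by a power of $n$ for some process with independent covariates and uncorrelated errors, whereas BIC always works. The second fact is delicate. There are about $\log n$ levels, so Markov's inequality and a union bound do not make BIC's error probability tend to zero.

## 2 Estimation

Let $\varphi$ be a bounded, compactly supported father wavelet of a multiresolution analysis. Let $V_J$ consist of the $\mathbb R^d$-valued functions on $[0,1]$ whose coordinates are linear combinations of the $\varphi(2^J\cdot-k)$. These spaces are nested, their union is dense, and $\dim V_J=d2^J+O(1)$. Write $\|\cdot\|$ for the $L_2[0,1]$ norm, $f^J$ for the projection of $f$ on $V_J$, and $\rho_J=\|f-f^J\|$. For a function $g$, put $g_t=g(U_t)^\top X_t$ and $\mathbf g=(g_1,\dots,g_n)^\top$.

We study the joint estimator that Montoril et al. use in practice. Fix $q\ge0$ and a compact set $\Theta\ni0$ of vectors $\vartheta\in\mathbb R^q$ for which $\vartheta(z)=1-\sum_i\vartheta_iz^i$ has no zero in $|z|\le1$. Let $L$ be the backshift, and let $A_\vartheta$ be the $n\times n$ matrix of $\vartheta(L)$ with presample values set to zero. At level $J$ we minimize

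$$Q(g,\vartheta)=|A_\vartheta(\mathbf Y-\mathbf g)|^2,\qquad g\in V_J,\ \vartheta\in\Theta,$$

and denote the minimum by $n\,\mathrm{RMS}_J$. The case $q=0$ is ordinary least squares. The number of parameters is $p_J=d2^J+c_0\ge\dim V_J$, where the constant $c_0\ge0$ counts boundary translates and autoregressive coefficients.

Fix $0<r<1$ and $a>(2+r)/(1-r)$, and let $\mathcal D=\sigma\{(U_t,X_t):t\in\mathbb Z\}$.

**Assumptions.**

(A0) $\mathbb E(\epsilon_t\mid\mathcal D)=0$, and $\mathbb E(\epsilon_s\epsilon_t\mid\mathcal D)=\Sigma_{st}$ is nonrandom. The eigenvalues of $(\Sigma_{st})_{1\le s,t\le n}$ lie in a fixed compact subset of $(0,\infty)$.

(A1) $U_t$ has a density on $[0,1]$ lying between two positive constants.

(A2) The eigenvalues of $\mathbb E(X_tX_t^\top\mid U_t=u)$ lie between two positive constants.

(A3) The candidate levels are $0,\dots,J_n$, where $2^{J_n}\asymp n^r$.

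(A4) $\{(U_t,X_t,\epsilon_t)\}$ is strictly stationary, with strong mixing coefficients $\alpha(h)=O(h^{-a})$.

(A5) $\mathbb E|X_t|^{4a}<\infty$.

These are the assumptions of Montoril et al., with exogeneity and the number of covariate moments made explicit. A law satisfying them is called *admissible*. For $0\le\gamma\le1$ we also consider the condition

$$\mathbb E\{\epsilon_t^2\log^\gamma(3+|\epsilon_t|)\mid\mathcal D\}\le C. \tag{M$_\gamma$}$$

It holds automatically when $\gamma=0$.

### 2.1 Selection of the resolution level

Let $\hat J$ be the smallest minimizer of

$$\log\mathrm{RMS}_J+\frac{\lambda_{nJ}\,p_J}{n},\qquad 1\le\lambda_{n0}\le\dots\le\lambda_{nJ_n}=o(n^{1-r}), \tag{2}$$

where the weights are nonrandom. Let $(\hat f,\hat\theta)$ be the fit at level $\hat J$. AIC has weight $2$, AICc has weights tending uniformly to $2$, and BIC, in its usual normalization, has weight $\log n$. Put

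$$\nu_n=n^{1/(1+a)},\qquad r_0=\min\Big\{r,\frac1{1+a}\Big\},\qquad H_n=\sum_{J\le J_n,\ 2^J\le\nu_n}\frac1{\lambda_{nJ}}.$$

**Theorem 1** *For a criterion (2) with $\lambda_{n0}\to\infty$, the following are equivalent.*

*(a) $H_n=O(1)$.*

*(b) For every admissible law and every $f$,*
$$\|\hat f-f\|^2=O_p\Big(\min_{J\le J_n}\Big\{\frac{\lambda_{nJ}2^J}{n}+\rho_J^2\Big\}\Big).$$

*(c) For every admissible law and every $f\in\bigcup_JV_J$, the probability that $\hat J=\min\{J:f\in V_J\}$ tends to one.*

*In particular, if $\lambda_{nJ}=\lambda_n$, these statements hold if and only if $\liminf\lambda_n/\log n>0$.*

Theorem 1 does not require the errors to be autoregressive. The next theorem does, and it covers AIC and AICc.

**Theorem 2** *Let $r<1/2$, and let $\lambda_{nJ}\to\lambda\in(1,\infty)$ uniformly in $J$. Suppose the law is admissible and the variables $\theta(L)\epsilon_t$ are uncorrelated for some $\theta\in\Theta$. Then, for every $f$,*
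$$\|\hat f-f\|^2=O_p\Big(\min_{J\le J_n}\Big\{\frac{2^J}{n}+\rho_J^2\Big\}+n^{-a/(1+a)}\Big).$$
*Under (M$_1$), the last term can be deleted.*

Neither the last term nor the power of the logarithm in (M$_1$) can be improved.

**Theorem 3** *In each case below there is an admissible law, with i.i.d. covariates and uncorrelated errors satisfying (M$_\gamma$), under which*
$$\limsup_n\,\mathbb P(\|\hat f-f\|^2\ge t_n)=1\quad\text{for every } f\in V_0.$$

*(i) The weights are bounded, $r\ge1/(1+a)$, $0\le\gamma<1$, and $t_n=\eta_nn^{-a/(1+a)}$, where $\log(1/\eta_n)/(\log n)^\gamma\to\infty$. For $\gamma=0$ this allows every positive sequence $\eta_n\to0$.*

*(ii) $\lambda_{nJ}=\lambda_n$ with $\liminf\lambda_n/\log n=0$, $\gamma=0$, and $t_n=n^{r_0-1-\delta}$ for a given $\delta>0$.*

Finally, a criterion that avoids this polynomial loss must pay BIC's logarithm, even when the errors happen to be independent and Gaussian.

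**Corollary 1** *Suppose a criterion (2) has loss $\|\hat f-f\|^2=O_p(n^{-b})$ at $f=0$ under every admissible law, where $b>1-r_0$. Let $1-r\le 2s/(2s+1)<b$ and $\rho_J\asymp2^{-sJ}$. Then, under every admissible law,*
$$(\log n/n)^{2s/(2s+1)}\big/\|\hat f-f\|^2=O_p(1).$$
*BIC satisfies the hypothesis for every $b<1$ and attains this rate.*

## 3 Proofs of the upper bounds

Constants $c,C>0$ may depend on the law, but not on $n$ or the level. For random vectors, $\|\xi\|_u=(\mathbb E|\xi|^u)^{1/u}$. For matrices, $\|\cdot\|$ is the operator norm. Both $\|A_\vartheta\|$ and $\|A_\vartheta^{-1}\|$ are uniformly bounded, since $\vartheta(z)$ and $1/\vartheta(z)$ are uniformly bounded on the unit disc. Fix $\beta\in(1,\min\{2,a/2\})$.

### 3.1 Covariances and the design

Davydov's (1968) inequality states that real variables separated by lag $h$ satisfy
$$|\mathrm{Cov}(\xi,\zeta)|\le C\alpha(h)^{1-1/u-1/w}\|\xi\|_u\|\zeta\|_w\quad\text{if }1/u+1/w<1.$$
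We need its dimension-free version, due to Dehling and Philipp (1982).

**Lemma 1** *Let the random vectors $\xi$ and $\zeta$ be functions of the process at times within $q$ of $t$ and of $t+h$, respectively. For finite $u,w$ with $1/u+1/w<1$,*
$$|\mathbb E\langle\xi,\zeta\rangle-\langle\mathbb E\xi,\mathbb E\zeta\rangle|\le C(1+|h|)^{-a(1-1/u-1/w)}\|\xi\|_u\|\zeta\|_w,$$
*with $C$ independent of the dimension. In particular, the left side is at most $C(1+|h|)^{-\beta}\|\xi\|_2\|\zeta\|_\infty$.*

*Proof.* For an independent standard Gaussian vector $G$, we have $\langle\xi,\zeta\rangle=\mathbb E_G\langle G,\xi\rangle\langle G,\zeta\rangle$. Apply Davydov's inequality for fixed $G$, and then Hölder's inequality in $G$. ∎

Let $\chi$ be a vector of bounded functions forming an orthonormal basis of the span of the $\varphi(\cdot-k)$ on $[0,1]$. With $k=\lfloor2^jU_t\rfloor$ and $\mathbf u_k$ the $k$-th unit vector, put
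$$b_{tj}=\mathbf u_k\otimes\chi(2^jU_t-k)\otimes X_t.$$
Every $g\in V_j$ has a coordinate vector $[g]_j$ with $|[g]_j|=\|g\|$ and $g_t=2^{j/2}\langle[g]_j,b_{tj}\rangle$.

Write $U_s\sim_jU_t$ if the two points lie in the same dyadic interval of length $2^{-j}$. If they do not, then $b_{sj}\perp b_{tj}$. By (A1) and (A2),

$$|b_{tj}|\le C|X_t|,\qquad c2^{-j}I\preceq\mathbb E\,b_{tj}b_{tj}^\top\preceq C2^{-j}I. \tag{3}$$

Lemma 1, applied to $(1+|X_0|^3)\mathbf u_{\lfloor2^jU_0\rfloor}$ and $\mathbf u_{\lfloor2^jU_h\rfloor}$, gives

$$\mathbb E\big[(1+|X_0|^3)1\{U_0\sim_jU_h\}\big]\le C\{2^{-j}+(1+|h|)^{-\beta}\}. \tag{4}$$

**Lemma 2** *With probability tending to one, $|\mathbf g|^2\ge cn\|g\|^2$ for all $g\in V_{J_n}$.*

*Proof.* Put $K=2^{J_n}$. The matrix $Kb_{tJ_n}b_{tJ_n}^\top$ is block diagonal, with one block of fixed size for each dyadic interval. Define $u$ by $2/u=1-\beta/a$. By Hölder's inequality and (A5), each entry has squared $L_u$ norm at most
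$$CK^{2-2/u+1/a}=CK^{1+(1+\beta)/a}=O(n^{1-\delta})$$
for some $\delta>0$, because $a(1-r)>3r>(1+\beta)r$.

Fix an integer $k_0\ge2/\delta$. Take $k_0$ time segments of length $\lfloor n/(2k_0)\rfloor$, separated by gaps of that length. By (3) and the inequalities of Davydov and Chebyshev, the average of a given block over a given segment is $\succeq cI$, except with probability $O(n^{-\delta})$. The probability that this fails on all segments is at most
$$O(n^{-k_0\delta})+k_0\alpha(\lfloor n/(2k_0)\rfloor)=O(n^{-2}).$$
One good segment suffices, since the summands are positive semidefinite. A union bound over the $K$ blocks finishes the proof. ∎

On this event all the least squares minima are attained. Elsewhere the estimators may be defined arbitrarily.

### 3.2 The noise at each level

Let $e_t=\sum_{|i|\le q}c_i\epsilon_{t+i}$ have fixed coefficients, and put $S_j=n^{-1/2}\sum_{t=1}^ne_tb_{tj}$. By (A0), for every sample size,

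$$\mathrm{Cov}(S_j)\preceq C\,\mathbb E\,b_{0j}b_{0j}^\top,\qquad \mathbb E|S_j|^2\le C. \tag{5}$$

For nonrandom matrices $B_j$ with $\sup_j\|B_j\|<\infty$, define $R_j=(|B_jS_j|-\|B_jS_j\|_2)_+$.

**Lemma 3**

*(i) $\mathbb ER_j^2\le\delta_j$ for $j\le J_n$, where $\delta_j\to0$ does not depend on $n$. Under (M$_1$), $\sum_j\delta_j<\infty$.*

*(ii) For every $\eta>0$,*
$$\lim_{T\to\infty}\limsup_n\,\mathbb P\big(R_j>\eta\text{ for some }j\le J_n\text{ with }2^j\ge T\nu_n\big)=0.$$

*Proof.* Put $\kappa=(\beta-1)/8$, $M=2^{\kappa j}$, $\xi_t=e_tb_{tj}$ and $\Xi_t=|e_t||X_t|$. Write $\xi_t=\xi_t'+\xi_t''$, where
$$\xi_t'=\xi_t1\{\Xi_t\le M\}-\mu,\qquad\xi_t''=\xi_t1\{\Xi_t>M\}+\mu,$$
and $\mu$ centers both terms. By (3) and Cauchy–Schwarz, $|\mu|^2\le C2^{-j}$. Write $S_j=S_j'+S_j''$ accordingly.

*Step 1: the bounded part.* Apply Lemma 1 to $\xi_t'$ and to its one-dimensional projections. For every sample size this gives

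$$\operatorname{tr}\mathrm{Cov}(S_j')\le CM,\qquad\|\mathrm{Cov}(S_j')\|\le CM2^{-j/2}. \tag{6}$$

Let $\Gamma=\mathrm{Cov}(B_jS_j')$. Since $\mathbb E_G\langle G,x\rangle^4=3|x|^4$,
$$\mathrm{Var}|B_jS_j'|^2=2\operatorname{tr}\Gamma^2+\tfrac13\mathbb E_G\,\mathrm{cum}_4\langle G,B_jS_j'\rangle,$$
where the cumulant is taken for fixed $G$.

Put $\zeta_t=\langle G,B_j\xi_t'\rangle$, and choose $u>4$ with $a(1-4/u)=1+\beta$. If four ordered times have largest consecutive gap $h$, Davydov's inequality across that gap bounds their joint cumulant by $C\|\zeta_0\|_u^4(1+h)^{-1-\beta}$. There are at most $Cn(1+h)^2$ such quadruples, and $\mathbb E_G\|\zeta_0\|_u^4\le CM^4$. As $2^j\le Cn$,
$$\mathrm{Var}|B_jS_j'|^2\le C(M^22^{-j/2}+M^4n^{1-\beta})\le C2^{-2\kappa j}.$$
Put $R_j'=(|B_jS_j'|-\|B_jS_j'\|_2)_+$. The triangle inequality and $(x-y)_+^2\le|x^2-y^2|$, for $x,y\ge0$, yield

$$R_j\le R_j'+C|S_j''|+C\|S_j''\|_2,\qquad\mathbb E(R_j')^2\le C2^{-\kappa j}. \tag{7}$$

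*Step 2: the mean square of the tail part.* We have
$$\mathbb E|S_j''|^2=\sum_{|h|<n}(1-|h|/n)\,\mathbb E\langle\xi_0'',\xi_h''\rangle.$$
Let $h_0=2^{j/2}$. Let $j(h)$ be the least $i\ge0$ with $2^i\ge h^2$, and put $N=\sum_{h\in\mathbb Z}1\{U_0\sim_{j(h)}U_h\}$. This variable is $\mathcal D$-measurable, and $\mathbb E(1+|X_0|^3)N<\infty$ by (4). In particular, $\mathbb E\,\Xi_0^2N<\infty$.

By orthogonality across dyadic intervals, the inequality $2xy\le x^2+y^2$ and stationarity, the lags $|h|\le h_0$ contribute at most $C\,\mathbb E[\Xi_0^2N1\{\Xi_0>M\}]$.

For the other lags, write
$$\langle\xi_0'',\xi_h''\rangle=\langle\xi_0,\xi_h\rangle-\langle\xi_0',\xi_h\rangle-\langle\xi_0'',\xi_h'\rangle.$$
By Lemma 1, the last two terms contribute $O(Mh_0^{1-\beta})$. If $\sigma_e$ is the autocovariance of $e_t$, then (A0) and Lemma 1 with $u=w=4$ give
$$\mathbb E\langle\xi_0,\xi_h\rangle=\sigma_e(h)\{|\mathbb Eb_{0j}|^2+O(|h|^{-\beta})\}.$$
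Here $|\mathbb Eb_{0j}|^2\le C2^{-j}$. The full sum $\sum_{|h|<n}(1-|h|/n)\sigma_e(h)$ is bounded by (A0), so its part over $|h|>h_0$ is $O(h_0)$. The first term therefore contributes $O(h_02^{-j}+h_0^{1-\beta})$. Altogether,

$$\mathbb E|S_j''|^2\le C\,\mathbb E[\Xi_0^2N1\{\Xi_0>2^{\kappa j}\}]+C2^{-\kappa j}. \tag{8}$$

The right side tends to zero. Its sum over $j$ is at most $C+C\,\mathbb E[\Xi_0^2\log(3+\Xi_0)N]$. Under (M$_1$), conditioning on $\mathcal D$ bounds this by $C+C\,\mathbb E(1+|X_0|^3)N$. Together with (7), this proves (i).

*Step 3: high levels.* By (7) and (8), it suffices to prove (ii) for $|S_j''|$. Take $T\ge1$ and consider only levels with $2^j\ge T\nu_n$. Put $\ell_j=\lceil(2^j\nu_n)^{1/2}\rceil$, so that

$$\sum_j\ell_j2^{-j}+\sum_jn\ell_j^{-1-a}\le CT^{-1/2}. \tag{9}$$

Cut $\{1,\dots,n\}$ into consecutive blocks of length $\ell_j$, the last possibly shorter. Let $W_i$ be the sum of $n^{-1/2}\xi_t''$ over block $i$. We treat odd and even $i$ separately. With sums over one parity, put
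$$F_j=\Big|\sum_iW_i\Big|^2,\qquad D_j=\sum_i|W_i|^2.$$
Let $F_j^*,D_j^*$ be the same quantities formed from independent copies of the $W_i$. Applying (5) and (6) to each block gives
$$\mathbb E(F_j^*-D_j^*)^2\le2\operatorname{tr}\Big[\Big(\sum_i\mathrm{Cov}\,W_i\Big)^2\Big]\le CM^22^{-j/2}\le C2^{-2\kappa j}.$$

For $x,y\ge0$,
$$\exp(-xF_j-yD_j)=\mathbb E_G\prod_i\exp\{\mathrm i\sqrt{2x}\langle G,W_i\rangle-y|W_i|^2\}.$$
The factors have modulus at most one and are separated by lags of at least $\ell_j-2q$. Decoupling them one at a time with Davydov's inequality changes the expectation by at most $Cn\ell_j^{-1-a}$. Expanding the square, we obtain

$$\mathbb E(e^{-F_j}-e^{-D_j})^2\le C(2^{-2\kappa j}+n\ell_j^{-1-a}). \tag{10}$$

It remains to bound $\max_jD_j$. By orthogonality across dyadic intervals,
$$D_j\le C\ell_j2^{-j}+\frac Cn\sum_{t=1}^n\Xi_t^21\{\Xi_t>\nu_n^\kappa\}\sum_{|h|<\ell_j}1\{U_t\sim_jU_{t+h}\}.$$
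Let $j'(h)$ be the least $j$ with $2^j\ge T\nu_n$ and $\ell_j>|h|$. The inner sum is at most $\sum_h1\{U_t\sim_{j'(h)}U_{t+h}\}$, which does not involve $j$. Also $\sum_h2^{-j'(h)}\le CT^{-1/2}$ by (9). For any fixed $h_1\ge1$, (A0) and (4) now give
$$\mathbb E\max_jD_j\le CT^{-1/2}+Ch_1\mathbb E[\Xi_0^21\{\Xi_0>\nu_n^\kappa\}]+Ch_1^{1-\beta}.$$
Let $n\to\infty$ and then $h_1\to\infty$. Combining the result with (9) and (10),
$$\limsup_n\mathbb E\max_j(1-e^{-F_j})\le CT^{-1/4}.$$
This proves (ii). ∎

### 3.3 From the noise to the selected fit

Let $Z_j(\vartheta)$ be the length of the projection of $A_\vartheta\boldsymbol\epsilon$ on $\{A_\vartheta\mathbf g:g\in V_j\}$, and put $Z_j^*=\sup_\Theta Z_j(\vartheta)$. Both are nondecreasing in $j$. Let $S_j^{(i)}$ denote $S_j$ for $e_t=\epsilon_{t+i}$.

Apart from $2q$ boundary coordinates, $A_\vartheta^\top A_\vartheta\boldsymbol\epsilon$ has entries $\vartheta(L^{-1})\vartheta(L)\epsilon_t=\sum_{|i|\le q}c_i(\vartheta)\epsilon_{t+i}$. Hence, uniformly in $j$, $g\in V_j$ and $\vartheta$,

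$$\langle A_\vartheta\boldsymbol\epsilon,A_\vartheta\mathbf g\rangle=\sqrt{n2^j}\Big\{\sum_ic_i(\vartheta)\langle[g]_j,S_j^{(i)}\rangle+O_p(n^{-1/2})\|g\|\Big\}. \tag{11}$$

By Lemma 2, with probability tending to one,

$$(Z_j^*)^2\le C2^j\Big(1+\sum_i|S_j^{(i)}|^2\Big)\quad\text{for all }j\le J_n. \tag{12}$$

In particular, $(Z_j^*)^2=O_p(2^j)$ along any nonrandom sequence of candidate levels.

Put $\pi_j=\lambda_{nj}p_j$ and $\hat Q=Q(\hat f,\hat\theta)$. Let $\bar\theta$ minimize $|A_\vartheta\boldsymbol\epsilon|^2$ over $\Theta$, with minimum $\bar Q$. By the ergodic theorem, $|A_\vartheta\boldsymbol\epsilon|^2/n\to\mathbb E\{\vartheta(L)\epsilon_0\}^2$ uniformly on $\Theta$. Thus $\bar Q/n$ tends to a constant $\tau>0$. Whenever $f\in V_{\hat J}$,

$$|A_{\hat\theta}(\hat{\mathbf f}-\mathbf f)|^2=Z_{\hat J}(\hat\theta)^2=|A_{\hat\theta}\boldsymbol\epsilon|^2-\hat Q\ge\bar Q-\hat Q. \tag{13}$$

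**Lemma 4** *Let $J=J(n)\le J_n$ and $\omega_n\ge\pi_J+n\rho_J^2$ be nonrandom, with $\rho_J\to0$. Suppose that, for some $\eta\in(0,1)$,*
$$\max_{j\le J_n}\{Z_j(\hat\theta)^2-(1-\eta)\tau\pi_j\}_+=O_p(\omega_n).$$
*Then $n\|\hat f-f\|^2+\pi_{\hat J}=O_p(\omega_n)$.*

*Proof.* Put $\Delta=\mathbf f-\mathbf f^J$, so that $\mathbb E|\Delta|^2\le Cn\rho_J^2$. The product $\langle A_\vartheta\boldsymbol\epsilon,A_\vartheta\Delta\rangle$ is a bounded combination of $(q+1)^2$ terms that do not involve $\vartheta$. By (A0), each has second moment at most $Cn\rho_J^2$. Thus, uniformly in $\vartheta$,
$$Q(f^J,\vartheta)=|A_\vartheta\boldsymbol\epsilon|^2+O_p(1+n\rho_J^2).$$
Since $\pi_{J_n}=o(n)$, the definition of $\hat J$ gives

$$\hat Q\le Q(f^J,\bar\theta)e^{(\pi_J-\pi_{\hat J})/n}=Q(f^J,\bar\theta)+\tau_n(\pi_J-\pi_{\hat J}),\qquad\tau_n\to_p\tau. \tag{14}$$

Put $y=|A_{\hat\theta}(\hat{\mathbf f}-\mathbf f^J)|$ and $z=Z_{\hat J\vee J}(\hat\theta)+|A_{\hat\theta}\Delta|$. Expanding the square gives

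$$\hat Q\ge Q(f^J,\hat\theta)+(y-z)^2-z^2. \tag{15}$$

Combining (14) and (15), and then using the hypothesis,
$$(y-z)^2+\tau_n\pi_{\hat J}\le z^2+O_p(\omega_n)\le(1-\eta/2)\tau\pi_{\hat J}+O_p(\omega_n).$$
It follows in turn that $\pi_{\hat J}$, $z^2$ and $y^2$ are $O_p(\omega_n)$. Lemma 2 completes the proof. ∎

**Proof that (a) implies (b) and (c) in Theorem 1.** Use Lemma 3 with $B_j=I$, so that $|S_j|\le C+R_j$. For fixed $T\ge1$ and $j_0$,
$$\sum_{j\le J_n,\ 2^j<T\nu_n}\frac{\mathbb ER_j^2}{\lambda_{nj}}\le\frac{C(j_0+1+\log T)}{\lambda_{n0}}+H_n\sup_{j\ge j_0}\delta_j.$$
Since $j_0$ is arbitrary, this sum tends to zero. Lemma 3(ii) handles the remaining levels. By (12),

$$\max_{j\le J_n}(Z_j^*)^2/\pi_j\to_p0. \tag{16}$$

The minimum in (b) tends to zero, so Lemma 4 applies at the minimizing level and gives (b).

For (c), let $J$ be the least level with $f\in V_J$. By (b), $\mathbb P(\hat J<J)\to0$. On $\{\hat J>J\}$, (13) and (14) give
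$$(Z_{\hat J}^*)^2\ge\tau_n(\pi_{\hat J}-\pi_J)\ge c\tau_n\pi_{\hat J}.$$
By (16), this event also has probability tending to zero. ∎

**Proof of Theorem 2.** Let $J$ minimize $2^J/n+\rho_J^2$. Put $\varepsilon_t=\theta(L)\epsilon_t$ and $\sigma^2=\mathbb E\varepsilon_t^2$. Since $\theta(L)$ is causal, $\mathbb E\{\vartheta(L)\epsilon_0\}^2$ has its unique minimum $\tau=\sigma^2$ at $\theta$. Inequalities (14) and (15) do not use the hypothesis on $Z_j$, and $z^2=o_p(n)$ by (12). They give $|A_{\hat\theta}\boldsymbol\epsilon|^2/n\le\sigma^2+o_p(1)$, so $\hat\theta\to_p\theta$.

Define $\|g\|_\theta^2=\mathbb E\{\theta(L)g_t\}^2\asymp\|g\|^2$. For $0\le i,i'\le q$, apply Lemma 1 with $u=w=4$ to the matrices $2^{J_n}b_{t-i,J_n}b_{t-i',J_n}^\top$. Their averages have mean squared Frobenius error $O(4^{J_n}/n)=o(1)$. Therefore, uniformly over $g\in V_{J_n}$,

$$|A_{\hat\theta}\mathbf g|^2=n\{1+o_p(1)\}\|g\|_\theta^2. \tag{17}$$

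Take $e_t=\theta(L^{-1})\varepsilon_t$. Let the rows of $B_j$ be the vectors $[g]_j$ of a $\|\cdot\|_\theta$-orthonormal basis of $V_j$; then $\|B_j\|\le C$. For each basis element,
$$\sum_{t=1}^ne_tg_t=\sum_{t=1}^{n+q}\varepsilon_t\,\theta(L)(g_t1\{1\le t\le n\})$$
has second moment $\sigma^2n+O(1)$ by (A0). Thus $2^j\mathbb E|B_jS_j|^2\le\{\sigma^2+O(1/n)\}p_j$. By (11) and (17), with probability tending to one,
$$Z_j(\hat\theta)\le\sqrt{p_j}\,\{\sigma+o_p(1)+C\tilde R_j\}\quad\text{uniformly in }j\le J_n.$$
Here $\tilde R_j$ is the sum of the remainders of Lemma 3 for $B_jS_j$ and for the $S_j^{(i)}$.

Choose $\eta\in(0,1)$ with $(\sigma+2\eta)^2<(1-\eta)\sigma^2\lambda$. By Lemma 3(ii), with arbitrarily high limiting probability, $C\tilde R_j\le\eta$ for all $2^j\ge T\nu_n$ once $T$ is large. Over the remaining levels, $\max_j(Z_j^*)^2=O_p(\nu_n)$ by monotonicity and (12). Lemma 4 therefore applies with $\omega_n=\pi_J+n\rho_J^2+\nu_n$.

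Under (M$_1$), the summability in Lemma 3(i) allows $\nu_n$ to be replaced by $1$ in this argument. ∎

## 4 An example and the lower bounds

We add rare bursts to Gaussian noise. A burst imitates a coefficient function at one resolution level, while the levels and a complementary type of burst together leave the covariance exactly diagonal. Layered constructions of this kind are familiar from counterexamples to the central limit theorem for mixing sequences, such as Herrndorf's (1983).

**Proposition 1** *Let $0\le\gamma<1$. Suppose there are integers $n_k\uparrow\infty$ and sets $\mathcal J_k\subset\{0,\dots,J_{n_k}\}$ such that*

$$2^k\le2^j\le8^{-k}\nu_{n_k}\ \ (j\in\mathcal J_k),\qquad\Lambda_k:=\sum_{j\in\mathcal J_k}\frac1{\lambda_{n_kj}}\ge8^k(\log n_k)^\gamma. \tag{18}$$

*Put $j_k=\min\mathcal J_k$. There is an admissible law, with i.i.d. covariates and uncorrelated errors satisfying (M$_\gamma$), such that for every $f\in V_0$, with probability tending to one along $n=n_k$,*
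$$\hat J>j_k\qquad\text{and}\qquad n\|\hat f-f\|^2\ge k\lambda_{nj_k}2^{j_k}.$$

*Proof. Step 1: construction.* Let the $U_t$ be uniform on $[0,1]$ and the $X_t$ uniform on $\{-1,1\}^d$, all independent. Then $\mathbb Eg_t^2=\|g\|^2$. Put
$$\ell_k=\lfloor2^{-k}\nu_{n_k}\rfloor,\qquad v_k=2^{-k}(\log n_k)^{-\gamma}.$$

For a window $\mathcal W=\{s+1,\dots,s+\ell_k\}$, write $\mathbf g_{\mathcal W}=(g_t)_{t\in\mathcal W}$. For $j\in\mathcal J_k$, diagonalize the form $|\mathbf g_{\mathcal W}|^2/\ell_k$ on $(V_j,\|\cdot\|)$. Let $V_j^{\mathcal W}$ be the span of the eigenvectors with eigenvalue at least $1/2$. Let $P_{kjs}$ be the orthogonal projection of $\mathbb R^{\mathcal W}$ on
$$\{\mathbf g_{\mathcal W}:g\in V_j^{\mathcal W}\}\cap\{\mathbf g_{\mathcal W}:g\in V_{j-1}\}^\perp.$$
These ranges are mutually orthogonal, so $P_{k*s}=I-\sum_{j\in\mathcal J_k}P_{kjs}$ is also a projection.

For labels $\iota\in\mathcal J_k\cup\{*\}$, define
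$$w_{kj}=\frac1{\Lambda_k\lambda_{n_kj}},\qquad w_{k*}=1,\qquad m_{k\iota}^2=\frac{v_kn_k}{k\ell_kw_{k\iota}}.$$
Take Bernoulli variables $I_{k\iota s}$ with means $kw_{k\iota}/n_k$, standard Gaussian vectors $\zeta_{k\iota s}\in\mathbb R^{\mathcal W}$, and standard Gaussian variables $\zeta_t^0$. All are independent of each other and of $\mathcal D$. Extending vectors by zero outside their windows, set
$$\epsilon_t=\zeta_t^0+\sum_{k,\iota,s}I_{k\iota s}\,m_{k\iota}\,(P_{k\iota s}\zeta_{k\iota s})_t.$$
A term with $I_{k\iota s}=1$ is a *burst*. The expected number of bursts of layer $k$ covering a given time is

$$2k\ell_k/n_k\le2k2^{-k}\ell_k^{-a}. \tag{19}$$

The sum thus has almost surely finitely many nonzero terms, and the process is strictly stationary.

*Step 2: admissibility.* Given $\mathcal D$, the errors are centered and layer $k$ has covariance
$$\frac{v_k}{\ell_k}\sum_s\sum_\iota P_{k\iota s}=v_kI.$$
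So (A0) holds with $\Sigma=(1+\sum_kv_k)I\preceq2I$. Assumptions (A1), (A2) and (A5) are immediate.

For (A4), delete the bursts of length greater than $h/3$ that cover time $0$ or time $h$. The process up to time $0$ and the process from time $h$ onward then depend on disjoint sets of independent variables. By (19), the deletion changes something with probability $O(h^{-a})$. Hence $\alpha(h)=O(h^{-a})$.

For (M$_\gamma$), condition on $\mathcal D$ and the indicators. Then $\epsilon_t$ is Gaussian with variance $\Omega=1+\sum\Omega_{k\iota s}$, where
$$\Omega_{k\iota s}=I_{k\iota s}m_{k\iota}^2(P_{k\iota s})_{tt}\le Cn_k^3.$$
These summands are independent given $\mathcal D$. The function $\psi(x)=\log^\gamma(3+x)$ is 1-Lipschitz, so $\psi(\Omega)\le\psi(\Omega_{k\iota s})+\Omega-\Omega_{k\iota s}$. Consequently,
$$\mathbb E\{\epsilon_t^2\psi(|\epsilon_t|)\mid\mathcal D\}\le C\,\mathbb E\{\Omega\psi(\Omega)\mid\mathcal D\}\le C+C\sum_kv_k\{(\log n_k)^\gamma+1\}<\infty.$$

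*Step 3: a burst looks like a signal.* Let $n=n_k$ and $\ell=\ell_k$. With probability at least $1-e^{-k(n-\ell)/n}$, some burst of layer $k$ has a label in $\mathcal J_k$ and a window inside $\{1,\dots,n\}$. Take the first such pair $(j,s)$ in a fixed ordering, and condition on its value. This does not change the law of the covariates or of the Gaussian variables. The estimates below are uniform in $(j,s)$.

The empirical Gram matrix of $V_j$ on $\mathcal W$ has mean $I$ and mean squared Frobenius error at most $C4^j/\ell$. The expected number of its eigenvalues below $1/2$ is therefore at most $C4^{-k}2^j$. Since $\dim V_j-\dim V_{j-1}=d2^{j-1}+O(1)$ and $j\ge k$, the rank of $P_{kjs}$ is at least $2^j/4$ with probability tending to one.

Let $g\in V_j^{\mathcal W}$ satisfy $\mathbf g_{\mathcal W}=P_{kjs}\zeta_{kjs}$, and put $x=|\mathbf g_{\mathcal W}|$. Given $\mathcal D$, $x^2$ is chi-squared with that rank as its degrees of freedom. So $x^2\ge2^j/8$ with probability tending to one. Also,
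$$\|g\|^2\le2x^2/\ell,\qquad\max_tg_t^2\le C2^j\|g\|^2\le C4^{-k}x^2.$$
Because $A_\vartheta^\top A_\vartheta$ is banded, for large $k$ and all $\vartheta\in\Theta$,
$$\langle A_\vartheta\mathbf g_{\mathcal W},A_\vartheta\mathbf g\rangle\ge|A_\vartheta\mathbf g_{\mathcal W}|^2-C\max_tg_t^2\ge cx^2.$$

By Chernoff's bound, with probability tending to one no dyadic interval of level $J_n$ contains more than $2n2^{-J_n}$ design points. On that event,

$$|\mathbf h|^2\le Cn\|h\|^2\quad\text{for all }h\in V_{J_n}, \tag{20}$$

so $|A_\vartheta\mathbf g|\le Cx\sqrt{n/\ell}$. The chosen burst therefore contributes at least
$$c\,m_{kj}\,x\sqrt{\ell/n}\ge c\,(4^k\lambda_{nj}2^j/k)^{1/2}$$
to the ratio $\langle A_\vartheta\boldsymbol\epsilon,A_\vartheta\mathbf g\rangle/|A_\vartheta\mathbf g|$.

Given $\mathcal D$, $(j,s)$ and $\zeta_{kjs}$, the rest of the error vector is centered with covariance $\preceq2I$, since the conditioning only removes some other bursts. Its contribution to the ratio is $O_p(1)$ uniformly in $\vartheta$, by the expansion into $(q+1)^2$ terms used in Lemma 4. We conclude that $Z_j(\bar\theta)^2\ge2^k\pi_j$ with probability tending to one.

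*Step 4: the criterion accepts it.* For $f\in V_0$, we have $n\,\mathrm{RMS}_j\le\bar Q-Z_j(\bar\theta)^2$. Since $\bar Q=O_p(n)$ and $\pi_j=o(n)$, with probability tending to one
$$\hat Q\le(\bar Q-2^k\pi_j)e^{\pi_j/n}\le\bar Q-2^{k-1}\pi_j.$$
By (13) and (20),
$$2^{k-1}\pi_{j_k}\le Z_{\hat J}(\hat\theta)^2\le Cn\|\hat f-f\|^2.$$
This gives the bound on the loss. It also forces $\hat J>j_k$, because $(Z_{j_k}^*)^2=O_p(2^{j_k})$ by (12). ∎

**End of the proof of Theorem 1.** Suppose $H_n$ is unbounded. Removing the levels with $j<k$ or $2^j>8^{-k}\nu_n$ lowers $H_n$ by at most $4k+1$. Hence (18) can be met with $\gamma=0$. Proposition 1 then contradicts both (b) and (c) at $f=0$. The final assertion follows because $H_n\asymp(\log n)/\lambda_n$ when $\lambda_{nJ}=\lambda_n$. ∎

**Proof of Theorem 3.** In case (i), use the candidate levels with $\max\{2^k,\eta_n\nu_n\}\le2^j\le8^{-k}\nu_n$. For fixed $k$, their number divided by $(\log n)^\gamma$ tends to infinity.

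In case (ii), we may assume $\delta<r_0$. Use the levels with $n^{r_0-\delta}\le2^j\le n^{r_0-\delta/2}$, whose number is of order $\log n$.

In both cases $n_k$ can be chosen so that (18) holds, and Proposition 1 applies. ∎

**Proof of Corollary 1.** We may assume $b<1$. Choose $r_1$ with $1-b<r_1<\min\{r_0,1/(2s+1)\}$, and let $J'$ be the largest level with $2^{J'}\le n^{r_1}$. If $\liminf\lambda_{nJ'}/\log n=0$, then Proposition 1, applied to the levels $n^{1-b}\le2^j\le n^{r_1}$, contradicts the hypothesis. So $\lambda_{nJ'}>\lambda_n':=c\log n$ for some $c>0$ and all large $n$.

Let $\hat J'$ be selected with the common weight $\lambda_n'$. Then $\hat J\le\max\{J',\hat J'\}$. Indeed, if $\hat J$ exceeded both, we would have
$$\pi_{\hat J}-\pi_{\hat J'}>\lambda_n'(p_{\hat J}-p_{\hat J'})\ge n\log(\mathrm{RMS}_{\hat J'}/\mathrm{RMS}_{\hat J}),$$
contradicting the optimality of $\hat J$.

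Applied with the weight $\lambda_n'$, (16) and Lemma 4 give $2^{\hat J'}=O_p\{(n/\log n)^{1/(2s+1)}\}$. The same bound therefore holds for $2^{\hat J}$. The conclusion follows from $\|\hat f-f\|^2\ge\rho_{\hat J}^2\ge c2^{-2s\hat J}$. The assertions about BIC follow from Theorem 1. ∎

## 5 Remarks

Suppose $\rho_J=O(2^{-sJ})$, the error model is correct, and $\max\{1/(2s+1),1/(1+a)\}\le r<1/2$. Theorems 2 and 3 show that AIC attains the rate $n^{-2s/(2s+1)}$ for all such functions and laws exactly when $s\le a/2$. For smoother coefficients its worst case is polynomially worse than that of BIC.

All bounds are in probability. Each example is a single stationary process that fails along a subsequence of sample sizes. Its errors depend on the covariates only through features beyond the first two conditional moments. The lower bounds concern criteria of the form (2), and make no claim about other rules such as sample splitting.

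Assumption (A0) excludes lagged responses as regressors. The results therefore give a worst-case reason to prefer BIC in regression with exogenous covariates, but do not cover the autoregressive simulations of Montoril et al.

## Bibliography

Baraud, Y., F. Comte, and G. Viennet (2001). Adaptive estimation in autoregression or β-mixing regression via model selection. *Annals of Statistics 29*(3), 839–875.

Caron Parte, E., J. Dedecker, and B. Michel (2026). Choosing the penalty in nonparametric regression: short and long-range dependence. arXiv:2609.29231.

Davydov, Yu. A. (1968). Convergence of distributions generated by stationary stochastic processes. *Theory of Probability and Its Applications 13*(4), 691–696.

Dehling, H. and W. Philipp (1982). Almost sure invariance principles for weakly dependent vector-valued random variables. *Annals of Probability 10*(3), 689–701.

Hannan, E. J. and B. G. Quinn (1979). The determination of the order of an autoregression. *Journal of the Royal Statistical Society, Series B 41*(2), 190–195.

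Herrndorf, N. (1983). Stationary strongly mixing sequences not satisfying the central limit theorem. *Annals of Probability 11*(3), 809–813.

Huang, J. Z. and H. Shen (2004). Functional coefficient regression models for non-linear time series: a polynomial spline approach. *Scandinavian Journal of Statistics 31*(4), 515–534.

Mendes, E. F. (2026). Consistent order selection under non-identifiability and dependence. arXiv:2609.23220.

Montoril, M. H., P. A. Morettin, and C. Chiann (n.d.). Wavelet estimation of functional coefficient regression models. Department of Statistics, University of São Paulo.
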